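\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mdframed}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathrm{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{A Lower Bound for Derivative-Free Optimization on Riemannian Manifolds with General Retractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riemannian cubic regularization with finite differences spends order $n^2$ function values per iteration in dimension $n$. In Euclidean space, reusing Hessians saves a power of $n$. We show that for general retractions the largest possible saving is a factor $\log n$. Suppose that the pullbacks of the cost have $L$-Lipschitz Hessians, that the initial gap is at most $\Delta$, and that the differential of the retraction has singular values at least a fixed $b\in(0,1)$ for steps of length up to $\sqrt{\epsilon/L}$. Put $T=\Delta\sqrt L\,\epsilon^{-3/2}$. When $n$ and $T/\log n$ are large enough, the number of exact function values needed to find a gradient of norm at most $\epsilon$, in the worst case over complete manifolds, retractions and costs, is $\Theta(n^2T/\log n)$. With gradients it is $\Theta(nT/\log n)$. The lower bounds hold for randomized methods that know the geometry completely. No Lipschitz constant for the gradient is prescribed. The hard manifold is scaled with $\epsilon/L$, and its retraction can be made second-order outside a set of arbitrarily small volume, but is not second-order everywhere.
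\end{abstract}

\section{Introduction}

This paper studies how many evaluations are needed to find an $\epsilon$-stationary point, that is, a point with $\|\grad f(p)\|\le\epsilon$, for the nonconvex problem
\begin{equation*}
\min_{p\in\cM}f(p),
\end{equation*}
where $\cM$ is a complete $n$-dimensional Riemannian manifold with a retraction $\R$. We write $\Delta$ for the initial gap, $L$ for the Lipschitz constant of the relevant Hessians, and $T=\Delta\sqrt L\,\epsilon^{-3/2}$.

We first recall the case $\cM=\mR^n$. Cubic regularization takes $O(T)$ iterations \cite{NP}, which is optimal in high dimension \cite{CDHS}. The Hessian can be replaced by finite differences \cite{CGT,GGS}, at a price of order $n$ gradients or $n^2$ values per iteration. Much of this price can be avoided, because an old Hessian remains informative for many steps \cite{DCJ}. Doikov and Grapiglia \cite{DG} need $O(n^{3/2}\epsilon^{-3/2})$ values or $O(n^{1/2}\epsilon^{-3/2})$ gradients. Adil, Bullins, Sidford and Zhang \cite{ABSZ} need $\tilde O(n+n^{1/3}T)$ gradients. Euclidean lower bounds on the trade-off between gradients and Hessians are given in \cite{Wu}.

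{\bf Related works on manifolds:} The standard analysis of cubic regularization with a general retraction is due to Agarwal, Boumal, Bullins and Cartis \cite{ABBC}. It uses Lipschitz-type conditions on the Hessians of the pullbacks $f\circ\R_p$, and a lower bound $b$ on the singular values of $\D\R_p(v)$ for $\|v\|\le a$. Louzeiro, Silva, Yuan and Zhang \cite{LSYZ} give a derivative-free version. Their Theorem~3 bounds the number of iterations by a multiple of $\max\{a^{-3},\epsilon^{-3/2}\}$, so the order $\epsilon^{-3/2}$ is kept as long as $a$ is at least of order $\sqrt\epsilon$. Each trial step builds a new finite-difference Hessian of the pullback from order $n^2$ values. It is natural to ask whether the Euclidean savings can be recovered in this framework.

Bounds linear in $n$ are known when the gradient is Lipschitz, with worse powers of $\epsilon$ \cite{TMG,HPWJ}. For geodesically convex problems, negative curvature is known to obstruct Euclidean acceleration \cite{HM,CB22}. We know of no earlier lower bound in the pullback framework that exceeds the Euclidean upper bounds above.

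{\bf Our contributions:} Fix $b\in(0,1)$. For every large $n$ and every $a>0$ we construct an explicit manifold and retraction on which every randomized method needs
\begin{equation}\label{eq:intro}
\Omega\Big(\frac{n^2\Delta}{a\epsilon\log n}\Big)\ \text{values},\qquad\text{or}\qquad
\Omega\Big(\frac{n\Delta}{a\epsilon\log n}\Big)\ \text{gradients},
\end{equation}
provided that $\epsilon\le cLa^2$ and $\Delta\ge Ca\epsilon\log n$ (Theorem~\ref{thm:lower}). We also give a deterministic method, which uses the constants $L,a,b$, that attains \eqref{eq:intro} on every manifold when in addition $\epsilon\ge La^2/\sqrt n$ (Theorem~\ref{thm:upper}). Taking $a=\sqrt{\epsilon/L}$ gives the exact orders $n^2T/\log n$ and $nT/\log n$ (Corollary~\ref{cor:main}). Thus the cost of one finite-difference Hessian per iteration can be reduced by a factor $\log n$ and no more. For $T\ge n$, this exceeds the Euclidean bounds by factors $n^{1/2}$ and $n^{2/3}$, up to logarithms.

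The result has two limits. First, its $\epsilon^{-3/2}$ form is a worst case over retractions. For a fixed manifold and $\epsilon\to0$, we prove \eqref{eq:intro}. Second, as in the first-order analysis of \cite{ABBC}, the retraction is not required to be second-order. The hypotheses of \cite[Theorem~3]{LSYZ} are written with the Riemannian Hessian and are imposed at the iterates. Our instances can be made to satisfy them at all points outside a set of arbitrarily small volume (Remark~\ref{rem:second}), but not at every point.

Section~2 fixes the model. Section~3 presents the method and its analysis. Section~4 proves the lower bound, and Section~5 concludes.

\section{Preliminary}

Manifolds are smooth, connected and complete, with dimension $n\ge2$. A retraction is a smooth map $\R\colon\T\cM\to\cM$ with $\R_p(0)=p$ and $\D\R_p(0)=\mathrm{id}$ \cite{AMS}. It is second-order at $p$ if all curves $s\mapsto\R_p(sv)$ have zero acceleration at $s=0$. The pullback $\hat f_p=f\circ\R_p$ satisfies
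\begin{equation}\label{eq:chain}
\nabla\hat f_p(v)=\D\R_p(v)^*\grad f(\R_p(v)).
\end{equation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for Riemannian and operator norms. A starting point $p_0$ is given.

\begin{assumption}\label{A1}
$f(p_0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{A2}
The function $f$ is $C^2$, and $\nabla^2\hat f_p$ is $L$-Lipschitz on $\T_p\cM$ for every $p$.
\end{assumption}
\begin{assumption}\label{A3}
For every $p$ and every $\|v\|\le a$, all singular values of $\D\R_p(v)$ are at least $b$.
\end{assumption}

Assumption~\ref{A2} is the Lipschitz hypothesis of \cite[Corollary~3]{LSYZ}. Assumption~\ref{A3} is condition (A) of that paper, which comes from \cite{ABBC}. We impose both at all points.

\begin{definition}
An evaluation of order $\nu=0$ at $p$ returns $f(p)$. An evaluation of order $\nu=1$ returns $f(p)$ and $\grad f(p)$. A method knows $\cM,\R,p_0,a,b,L,\Delta,\epsilon$. It chooses its evaluation points and its output anywhere in $\cM$, as measurable functions of the earlier answers and a random seed. We denote by $N_\nu(\cM,\R,p_0)$ the least $N$ such that some method with at most $N$ evaluations of order $\nu$ returns an $\epsilon$-stationary point with probability at least $1/2$, for every $f$ satisfying Assumptions~\ref{A1} and~\ref{A2}.
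\end{definition}

Arithmetic is exact. Geometric operations, including exponential maps and transports, are free.

\begin{lemma}\label{lem:fd}
Under Assumption~\ref{A2}, $\nabla\hat f_p(v)$ can be computed to any prescribed accuracy with $O(n^{1-\nu})$ evaluations. A self-adjoint approximation of $\nabla^2\hat f_p(0)$ can be computed to any prescribed accuracy with $O(n^{2-\nu})$ evaluations.
\end{lemma}
\begin{proof}
For $\nu=0$, use the differences of \cite[Section~5]{LSYZ} with step $h$ in an orthonormal basis $(e_i)$. By Taylor's formula, central differences at $v$ give each partial derivative within $Lh^2/6$. The quotient $[\hat f_p(he_i+he_j)-\hat f_p(he_i)-\hat f_p(he_j)+\hat f_p(0)]/h^2$ gives each Hessian entry within $2Lh$. For $\nu=1$, use \eqref{eq:chain}, and symmetrize the matrix with columns $[\nabla\hat f_p(he_i)-\nabla\hat f_p(0)]/h$, each of which has error at most $Lh/2$. Now take $h$ small.
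\end{proof}

Let $\mathcal W(d,m)$ be the Wishart law of $XX^\top$, where $X$ is a $d\times m$ standard Gaussian matrix. The following facts are standard; see \cite[Section~3.2]{Mui} for (i) and (ii), and \cite[Section~4.4]{Ver} for (iii).

\begin{lemma}\label{lem:wishart}
Let $A\sim\mathcal W(d,m)$ with $m\ge d$.
\begin{enumerate}
\item[(i)] The density of $A$ on the positive definite cone is proportional to $(\det A)^{(m-d-1)/2}e^{-\tr A/2}$.
\item[(ii)] If $A_{22}$ is the trailing principal block of order $d-K$, then $A_{22}\sim\mathcal W(d-K,m)$, and its Schur complement has law $\mathcal W(K,m-d+K)$. In particular, $1/(A^{-1})_{ii}\sim\chi^2_{m-d+1}$.
\item[(iii)] $(\E\|A\|^4)^{1/4}$ is at most an absolute constant times $m$.
\end{enumerate}
\end{lemma}

We also use that $1/\chi_k^2$ has $L^4$ norm $[(k-2)(k-4)(k-6)(k-8)]^{-1/4}\le1/(k-8)$ for $k>8$.

\section{A Riemannian quasi-Newton Method with Reused Hessians}

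The method combines lazy Hessian updates \cite{DCJ,DG} with several steps in one tangent space, as in \cite{CB19}. The Hessian approximation is carried to the next tangent space by the chain rule. Write $\hat f_k=\hat f_{p_k}$. If $p_{k+1}=\R_{p_k}(v)$ and $\|v\|\le a$, then $\R_{p_k}$ is invertible near $v$ by Assumption~\ref{A3}. So $\Theta_k=\R_{p_k}^{-1}\circ\R_{p_{k+1}}$ is defined near $0$, and
\begin{equation}\label{eq:theta}
\Theta_k(0)=v,\qquad\|\D\Theta_k(0)\|\le1/b,\qquad\hat f_{k+1}=\hat f_k\circ\Theta_k .
\end{equation}

\begin{mdframed}
\textbf{Algorithm A}\\[0.1cm]
\textbf{Step 0.} Set $\mu=b\epsilon/(2a)$, $\eta=b\epsilon/26$ and $k=0$.\\
\textbf{Step 1.} Set $\delta_k=\sqrt n\,\epsilon/a$. Compute a self-adjoint $B_k$ with $\|B_k-\nabla^2\hat f_k(0)\|\le\delta_k$.\\
\textbf{Step 2.} Set $v=0\in\T_{p_k}\cM$.\\
\textbf{Step 2.1.} Compute $g$ with $\|g-\nabla\hat f_k(v)-\mu v\|\le\eta$. Let $s$ be a global minimizer of
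\[
m(s)=\langle g,s\rangle+\tfrac12\langle B_ks,s\rangle+\tfrac12(\mu+4\delta_k)\|s\|^2
\quad\text{subject to}\quad\|v+s\|\le a,
\]
and replace $v$ by $v+s$.\\
\textbf{Step 2.2.} If $\delta_k\|s\|\le2\eta$, stop and return $\R_{p_k}(v)$. If $\hat f_k(v)>f(p_k)-ab\epsilon/16$, go to Step~2.1.\\
\textbf{Step 3.} Set $p_{k+1}=\R_{p_k}(v)$. If $3\delta_k/b^2>n\epsilon/a$, increase $k$ and go to Step~1. Otherwise set $\delta_{k+1}=3\delta_k/b^2$, compute $\bar g$ with $\|\bar g-\nabla\hat f_k(v)\|\,\|\D^2\Theta_k(0)\|\le\delta_k$, and define the self-adjoint $B_{k+1}$ by
\[
\langle B_{k+1}x,x\rangle=\langle B_k\D\Theta_k(0)x,\D\Theta_k(0)x\rangle+\langle\bar g,\D^2\Theta_k(0)[x,x]\rangle .
\]
Increase $k$ and go to Step~2.
\end{mdframed}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{A1}--\ref{A3} hold with $b\in(0,1)$, and let $\epsilon\ge La^2/\sqrt n$. Algorithm~A returns an $\epsilon$-stationary point after at most
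\[
C_b\,n^{2-\nu}\Big(1+\frac{\Delta}{a\epsilon\log n}\Big)
\]
evaluations of order $\nu\in\{0,1\}$, where $C_b$ depends only on $b$.
\end{theorem}
\begin{proof}
We first show by induction that $\|B_k-\nabla^2\hat f_k(0)\|\le\delta_k$. Since $\delta_k\ge La$, this inequality implies
\begin{equation}\label{eq:Berr}
\|B_k-\nabla^2\hat f_k(v)\|\le2\delta_k\qquad\text{for }\|v\|\le a.
\end{equation}
By \eqref{eq:theta} and the chain rule, the operator built in Step~3 then has error at most $2\delta_k/b^2+\delta_k\le\delta_{k+1}$.

Fix $k$ and put $F(v)=\hat f_k(v)+\frac\mu2\|v\|^2$. From \eqref{eq:Berr} and $m(s)\le0$, each pass through Step~2.1 gives
\[
F(v+s)-F(v)\le\eta\|s\|-\delta_k\|s\|^2 .
\]
If the algorithm does not stop, the right side is at most $-2\eta^2/\delta_k$. So at the start of each pass we have $F(v)\le F(0)$, and hence $\frac\mu2\|v\|^2\le f(p_k)-\hat f_k(v)<ab\epsilon/16$. This means $\|v\|<a/2$.

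If the algorithm stops in this pass, then $\|s\|\le2\eta/\delta_k<a/2$. The constraint is inactive, so $\nabla m(s)=0$, and \eqref{eq:Berr} gives
\[
\|\nabla F(v+s)\|\le\eta+6\delta_k\|s\|\le13\eta=b\epsilon/2 .
\]
Thus $\|\nabla\hat f_k(v+s)\|\le b\epsilon/2+\mu a=b\epsilon$. By \eqref{eq:chain} and Assumption~\ref{A3}, the output is $\epsilon$-stationary.

While the inner loop continues, $F(v)\ge\hat f_k(v)>F(0)-ab\epsilon/16$. It therefore makes at most $1+ab\epsilon\delta_k/(32\eta^2)\le23a\delta_k/(b\epsilon)$ passes. Call the iterations between two visits to Step~1 a cycle. Within a cycle the $\delta_k$ grow by a factor at least $3$ and do not exceed $n\epsilon/a$. So a cycle has $O(n/b)$ passes, and by Lemma~\ref{lem:fd} it costs $O(n^{2-\nu}/b)$ evaluations. A completed cycle has at least $\log n/(2\log(3/b^2))$ iterations, each of which decreases $f$ by at least $ab\epsilon/16$. Assumption~\ref{A1} now bounds the number of cycles.
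\end{proof}

\section{Worst-Case Evaluation Complexity Analysis}

In Algorithm~A the error bound $\delta_k$ grows geometrically. Our example shows that this growth really occurs. Its retraction is addition in coordinates for short steps, so a quadratic has quadratic pullbacks however the metric varies. We switch on a random quadratic in $d\approx n/2$ variables where its Hessian has norm $O(1)$. Over a distance $O(\log d)$ the metric then contracts by a factor $d$, which magnifies the Hessian by $d^2$. To go further, a method must locate the minimizer of this quadratic. The metric then expands again, and the process repeats.

\subsection{A random quadratic}

A \emph{measurement} of a symmetric matrix $A$ returns $\tr(MA)$ for a symmetric $M$, chosen adaptively. Wishart matrices were used for matrix--vector lower bounds by Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}. Dorn et al.\ \cite{Dorn} treat exact values of convex quadratics by restricting the Wishart density to affine slices and using a trace identity. The next proof uses that technique. We need a version for long lists of guesses and Euclidean error.

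\begin{proposition}\label{prop:quad}
There are absolute constants $\beta,\rho\in(0,1)$, $C_1\ge1$ and $d_0$ with the following property. For $d\ge d_0$ there is a random symmetric $d\times d$ matrix $A$ such that $q(u)=d\,u^\top Au-2\sqrt d\,e_1^\top u$ and its minimizer $u^*$ always satisfy
\begin{equation}\label{eq:q}
(2/C_1)I\preceq\nabla^2q\preceq2C_1d^2I,\qquad q(u^*)\ge-C_1,\qquad|u^*|\le C_1 .
\end{equation}
Moreover, suppose that a randomized procedure makes at most $\beta d^2$ measurements of $A$ and then lists at most $\beta d^2$ vectors. With probability at least $\beta$, no listed vector is within distance $\rho$ of $u^*$.
\end{proposition}
\begin{proof}
First let $A\sim\mathcal W(d,d+9)$ and put $z_i=A^{-1}e_i/\sqrt d$, so that $u^*=z_1$. We show that the list misses with probability at least $2\beta$. Suppose not. Fixing the seed, we may take the procedure to be deterministic.

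Let $K$ be a constant to be chosen, with $\beta\le1/(8K)$. The law of $A$ is invariant under permutations of the coordinates, so there is such a procedure for each of $z_1,\dots,z_K$. Run them all, and then measure $x^\top Ax$ for every listed vector $x$. This takes at most $d^2/4$ measurements. The event $\mathcal E$ that all $K$ lists succeed has probability at least $1-2K\beta$.

\emph{A lower bound on a trace.} By orthogonalizing and padding, we may assume that exactly $\lfloor d^2/4\rfloor$ orthonormal measurements are made. The answers determine an affine space $\mathcal S$ of symmetric matrices, with $\dim\mathcal S\ge d^2/4$. Let $\pi(A)=(\det A)^4e^{-\tr A/2}$ on the positive definite cone, and $\pi=0$ elsewhere. Given the answers, $A$ has density proportional to $\pi$ on $\mathcal S$. This follows by induction from Fubini's theorem, since each direction is determined by the earlier answers.

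Let $\bar A\in\mathcal S$ be the conditional mean of $A$. The function $\pi$ is $C^1$, and it decays exponentially together with its gradient. Hence the divergence on $\mathcal S$ of the field $\pi(A)(A-\bar A)$ has integral zero:
\[
\dim\mathcal S+\E\big[\tr\big((4A^{-1}-\tfrac12I)(A-\bar A)\big)\,\big|\,\text{answers}\big]=0 .
\]
It follows that
\begin{equation}\label{eq:trace}
\E\tr(A^{-1}\bar A)=d+\tfrac14\dim\mathcal S\ge d^2/16 .
\end{equation}

\emph{An upper bound on the same trace.} Put $Z=\|A\|+\|\bar A\|$. By Lemma~\ref{lem:wishart} and Jensen's inequality, $\|Z\|_{L^4}\le C_0d$ with $C_0$ absolute. On $\mathcal E$, for each $i\le K$ some listed $x$ has $|x-z_i|\le\rho$. Since $x^\top Ax$ was measured, it equals $x^\top\bar Ax$. Two triangle inequalities give $|\bar A^{1/2}z_i|\le|A^{1/2}z_i|+2\rho\sqrt Z$. Therefore
\begin{equation}\label{eq:hit}
e_i^\top A^{-1}\bar AA^{-1}e_i\le2(A^{-1})_{ii}+8\rho^2dZ\qquad\text{on }\mathcal E.
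\end{equation}
Let $E_K=[e_1,\dots,e_K]$, and let $\tilde A=(E_K^\top A^{-1}E_K)^{-1}$ be the Schur complement of $A_{22}$. Block inversion gives $A^{-1}=A^{-1}E_K\tilde AE_K^\top A^{-1}+\operatorname{diag}(0,A_{22}^{-1})$, so
\begin{equation}\label{eq:block}
\tr(A^{-1}\bar A)\le\|\tilde A\|\sum_{i\le K}e_i^\top A^{-1}\bar AA^{-1}e_i+Z\tr A_{22}^{-1}.
\end{equation}
By Lemma~\ref{lem:wishart}, the law of $\tilde A$ depends only on $K$, and
\[
\|(A^{-1})_{ii}\|_{L^4}\le1,\qquad\|\tr A^{-1}\|_{L^4}\le d,\qquad\|\tr A_{22}^{-1}\|_{L^4}\le d/K .
\]
Use \eqref{eq:hit} and \eqref{eq:block} on $\mathcal E$, and $\tr(A^{-1}\bar A)\le Z\tr A^{-1}$ off $\mathcal E$. H\"older's inequality yields
\[
\E\tr(A^{-1}\bar A)\le C_K(1+\rho^2d^2)+C_0d^2/K+C_0d^2\sqrt{2K\beta},
\]
where $C_K$ depends only on $K$. Choose $K$ large, then $\rho$ and $\beta$ small, and then $d_0>K$ large. The right side is then less than $d^2/16$, contradicting \eqref{eq:trace}.

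\emph{Conditioning.} By Markov's inequality, for a large absolute $C_1$ the event
\[
\{\|A\|\le C_1d,\ \ \tr A^{-1}\le C_1d,\ \ (A^{-1})_{11}\le C_1\}
\]
has probability at least $1-\beta$. Condition $A$ on it. Every procedure still misses with probability at least $\beta$. The bounds \eqref{eq:q} follow from $\nabla^2q=2dA$, $q(u^*)=-(A^{-1})_{11}$ and $|u^*|^2/C_1\le q(0)-q(u^*)$.
\end{proof}

\subsection{The manifold and the retraction}

Fix a smooth $\varphi\colon\mR\to[0,1]$ with $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[1,\infty)$ and $0\le\varphi'\le2$. Let $\Phi(s)=\int_{-\infty}^s\varphi$. Until the end of Section~\ref{sec:cost}, ``bounded'' means bounded by an absolute constant. Let $d=\lfloor(n-1)/2\rfloor\ge\max\{d_0,2\}$, and put
\[
\ell=2\log d,\qquad P=2\ell+147,\qquad t_j=jP,\qquad I_j=[t_j-\ell-1,\ t_j+\ell+145].
\]
The intervals $I_j$ are disjoint. Define $w=d^{1-\omega}$ and $\theta_j$ by
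\begin{align*}
\omega(t)&=\sum_{j\in\mathbb Z}\varphi\Big(\frac{t-t_j+\ell}{\ell}\Big)\varphi\Big(\frac{t_j+144+\ell-t}{\ell}\Big),\\
\theta_j(t)&=\varphi(t-t_j+\ell+1)\,\varphi(t_j+\ell+145-t).
\end{align*}
Then $1\le w\le d$ and $|(\log w)'|\le1$, and the next two derivatives of $\log w$ are bounded. The function $\theta_j$ is supported in $I_j$. On $[t_j,t_j+144]$ we have $w=\theta_j=1$. Wherever $\theta_j$ is not locally constant, $w=d$.

Let $\cM=\mR\times\mR^{n-1-d}\times\mR^d$. For $p=(t,y,u)$ and $\xi=(\xi_t,\xi_y,\xi_u)$, set
\begin{align}
\|\xi\|_p^2&=W(p)^2\xi_t^2+e^{2t}|\xi_y|^2+w(t)^2|\xi_u|^2,\qquad W(p)=1+w(t)^2|u|^2,\label{eq:metric}\\
\R_p(\xi)&=\big(t+\varphi(2-\|\xi\|_p^2)\,\xi_t,\ y+\xi_y,\ u+\xi_u\big).\label{eq:retr}
\end{align}

\begin{lemma}\label{lem:geom}
The metric \eqref{eq:metric} is complete, $\R$ is a retraction with $\R_p(\xi)=p+\xi$ for $\|\xi\|_p\le1$, and
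\begin{equation}\label{eq:harnack}
e^{-4\|\xi\|_p}\|\cdot\|_p\le\|\cdot\|_{p+\xi}\le e^{4\|\xi\|_p}\|\cdot\|_p .
\end{equation}
In particular, Assumption~\ref{A3} holds with $a=a_0:=\min\{1,\frac14\log(1/b)\}$.
\end{lemma}
\begin{proof}
On a metric ball $t$ stays in a compact interval, and then $y$ and $u$ stay in compact sets. This gives completeness. The claims about $\R$ follow from \eqref{eq:retr}. Since $|\xi_t|\le\|\xi\|_p$, the factors $e^t$ and $w$ change by at most a factor $e^{\|\xi\|_p}$ between $p$ and $p+\xi$. Replacing $u$ by $u+\xi_u$ changes $\sqrt W=|(1,wu)|\ge1$ by at most $\|\xi\|_p$, hence by at most a factor $e^{\|\xi\|_p}$. Changing $w$ contributes the same factor. This proves \eqref{eq:harnack}.
\end{proof}

\subsection{The cost function}\label{sec:cost}

The variables $(t,y)$ force a method to solve all the quadratics, in the spirit of the chain constructions of \cite{CDHS}. As in \cite{HM,CB22}, hyperbolic geometry provides the room to hide a target.

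Fix $J\ge1$. Let $q_1,\dots,q_J$ be independent quadratics from Proposition~\ref{prop:quad}, with matrices $A_j$ and minimizers $u_j^*$. Put $r_j=e^{-t_j-8}$ and $c_0=0$. Independently of the quadratics, draw each $c_j$ in turn uniformly from the ball of radius $2r_j$ about $c_{j-1}$ in $\mR^{n-1-d}$. Let $Y_0=\mR^{n-1-d}$, and let $Y_j=\{y:|y-c_j|\le r_j\}$ for $j\ge1$. These sets are nested, because $3r_j\le r_{j-1}$. Define
\[
s_j(t,y)=-\log|X_j|,\qquad X_j=(e^{-t},\,y-c_j),
\]
and note that $s_j\le t$. Put $\Lambda_0=s_0-\Phi(s_0-t_1)$, and for $1\le j\le J$ put
\begin{align*}
\Psi_j&=\Phi(s_j-t_j)-\Phi(s_j-t_j-8),&\zeta_j(t)&=1-\varphi\big((t-t_j-16)/128\big),\\
\Lambda_j&=\Phi(s_j-t_j-8)-\Phi(s_j-t_{j+1}),&\gamma_j(u)&=\varphi\big(2-2|u-u_j^*|^2/\rho^2\big).
\end{align*}
Then $0\le\Psi_j\le8$ and $0\le\Lambda_j\le P-8$, and $\zeta_j\Psi_j$ vanishes unless $t_j<t<t_j+144$. Let $\kappa=\rho/(3C_1^2)$. The cost function is $f=U+SV$, where
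\begin{equation*}
U=\kappa\,w(t)^2|u|^2+\sum_{j=1}^J\theta_j(t)q_j(u),\qquad
V=t-2\Lambda_0-2\sum_{j=1}^J\big(\Lambda_j+\zeta_j\gamma_j\Psi_j\big),
\end{equation*}
and $S$ is an absolute constant fixed in Lemma~\ref{lem:grad}. The term $\Lambda_j$ digs a valley along $y=c_j$. The term $\Psi_j$ joins it to the preceding valley, and is visible only when $u$ is near $u_j^*$.

We record the local form of $V$. Since $|e^{-s_j}-e^{-s_{j-1}}|\le2e^{-t_j-8}$, for $1\le j\le J$ we have
\begin{align}
s_j\le t_j-1&\ \Longrightarrow\ s_{j-1}<t_j,\label{eq:a}\\
s_j>t_j-1&\ \Longrightarrow\ s_{j-1}>t_j-2,\label{eq:b}\\
s_j\ge t_j+2&\ \Longrightarrow\ s_{j-1}>t_j+1.\label{eq:c}
\end{align}
Given a point $p$, let $k=k(p)$ be the largest $j\in\{1,\dots,J\}$ with $s_j>t_j-1$, or $k=0$ if there is none. The terms of index $j>k$ vanish near $p$. If $k\ge1$, then $t>t_k-1$, so $\zeta_j=0$ near $p$ for $j<k$. Also $s_{k-1}>t_k-2$ by \eqref{eq:b}. Repeated use of \eqref{eq:c} then gives $s_j>t_{j+1}+1$ for $j\le k-2$, so these $\Lambda_j$ are constant near $p$. Thus, near $p$, we have $V=t-2\Lambda_0$ if $k=0$, and otherwise
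\begin{equation}\label{eq:local}
V=\mathrm{const}+t-2\big(s_{k-1}-\Phi(s_{k-1}-t_k)\big)-2\Lambda_k-2\zeta_k\gamma_k\Psi_k .
\end{equation}

\begin{lemma}\label{lem:grad}
For a suitable absolute constant $S$, every point with $\|\grad f(t,y,u)\|\le\kappa$ has $y\in Y_J$.
\end{lemma}
\begin{proof}
Suppose that $\|\grad f(p)\|\le\kappa$ and $y\notin Y_J$. Then $|\nabla_uf(p)|\le\kappa w$.

\emph{Step 1: the factors $\gamma_j$ may be replaced by $1$.} If $t$ lies in none of the intervals $[t_j,t_j+144]$, $1\le j\le J$, then all $\zeta_j\Psi_j$ vanish near $p$. Otherwise $w=\theta_j=1$ for one such $j$. Put $h=u-u_j^*$. Since $\langle\nabla\gamma_j(u),h\rangle\le0$, \eqref{eq:q} gives
\[
\kappa|h|\ge\langle\nabla_uf,h\rangle\ge(2/C_1)|h|^2-2\kappa C_1|h| .
\]
So $|h|\le\frac32\kappa C_1^2=\rho/2$, and $\gamma_j=1$ near $u$. In either case $V$ agrees near $p$ with the function of $(t,y)$ obtained by setting all $\gamma_j=1$.

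\emph{Step 2: bounds on $W$ and $\partial_tU$.} Put $x=w|u|$. By convexity, $\langle\nabla q_j(u),u\rangle\ge q_j(u)\ge-C_1$. By Step~1,
\[
\kappa x\ge\langle\nabla_uU,u\rangle\ge2\kappa x^2-C_1 .
\]
Hence $W(p)=1+x^2\le C_2$. Where $\theta_j'\ne0$ we have $w=d$, and so $|q_j(u)|\le C_1x^2+2x$. Therefore $|\partial_tU|\le C_3W$. The constants $C_2$ and $C_3$ are absolute and independent of $S$.

\emph{Step 3: the slope of $V$.} In this step, gradients and norms refer to the hyperbolic metric $dt^2+e^{2t}|dy|^2$. In the orthonormal frame $(-\partial_t,e^{-t}\partial_y)$ we have $\nabla s_j=-e^{-t}X_j/|X_j|^2$. Hence
\begin{equation}\label{eq:buse}
\|\nabla s_j\|=e^{s_j-t}\le1,\qquad\partial_ts_j=\|\nabla s_j\|^2,\qquad\|\nabla t-2\nabla s_j\|=1 .
\end{equation}
We claim that $\|\nabla V\|\ge1/2$. Let $k=k(p)$. We have $s_k<t_{k+1}$, by \eqref{eq:a} if $k<J$ and because $y\notin Y_J$ if $k=J$. If $k=0$, then $V=t-2s_0$ near $p$ and the claim holds. If $k\ge1$, then \eqref{eq:local} gives
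\[
\nabla V=H-2\zeta_k'\Psi_k\nabla t,\qquad H=\nabla t-2\alpha_0\nabla s_{k-1}-2\alpha_1\nabla s_k,
\]
where
\[
\alpha_0=1-\varphi(s_{k-1}-t_k),\qquad\alpha_1=\zeta_k\,\varphi(s_k-t_k)+(1-\zeta_k)\,\varphi(s_k-t_k-8).
\]
Since $|2\zeta_k'\Psi_k|\le1/4$, it suffices to show that $\|H\|\ge3/4$. There are three cases.
\begin{itemize}
\item Suppose that $s_k\ge t_k+9$, or that $s_k\ge t_k+2$ and $t\le t_k+16$. Then $\alpha_1=1$, and $\alpha_0=0$ by \eqref{eq:c}. So $\|H\|=1$.
\item Suppose that $s_k<t_k+9$ and $t>t_k+16$. By \eqref{eq:buse}, both $\|\nabla s_k\|$ and $\alpha_0\|\nabla s_{k-1}\|$ are at most $e^{-7}$. So $\|H\|\ge1-4e^{-7}$.
\item Suppose that $s_k<t_k+2$ and $t\le t_k+16$. Then $\zeta_k=1$, and $|X_k-X_{k-1}|\le\tau|X_k|$ with $\tau=2e^{-6}$. Hence $|s_k-s_{k-1}|\le2\tau$ and $|\alpha_0+\alpha_1-1|\le4\tau$. Moreover,
\[
\|\nabla s_k-\nabla s_{k-1}\|=\frac{e^{-t}|X_k-X_{k-1}|}{|X_k||X_{k-1}|}\le\tau .
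\]
So $H$ is within $10\tau<1/4$ of the unit vector $\nabla t-2\nabla s_k$.
\end{itemize}

\emph{Step 4.} Return to the metric \eqref{eq:metric}. Since $W\ge1$, the $(t,y)$ components of the gradient give
\[
\|\grad f(p)\|\ge\frac{S}{2W}-\frac{|\partial_tU|}{W}\ge\frac{S}{2C_2}-C_3 .
\]
For $S=2C_2(C_3+1)$ this is at least $1>\kappa$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $p_0=(0,0,0)$. There are absolute constants $C_4$ and $L_0$ such that $f$ always satisfies Assumption~\ref{A1} with $\Delta=C_4J\log n$ and Assumption~\ref{A2} with $L=L_0$.
\end{lemma}
\begin{proof}
We have $f(p_0)=0$ and $U\ge-C_1$. For $t\le0$, $V=t-2s_0\ge0$. For $t\ge0$, $V\ge-2(P+1)-2JP$, because $\Lambda_0\le P+1$. This proves the first claim.

Let $\D^i$ denote derivatives in the coordinates $(t,y,u)$, and let $e_p=\partial_t/W(p)$. We first show that
\begin{equation}\label{eq:three}
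\D^3f(p),\quad\D^2f(p)[e_p,\cdot]\quad\text{and}\quad\D f(p)[e_p]\quad\text{are bounded with respect to }\|\cdot\|_p .
\end{equation}
Let $\bar t$ be the $t$-coordinate of $p$. With $t=\bar t+\tau$ and $y=c_j+e^{-\bar t}z$, we have $s_j=\bar t-\frac12\log(e^{-2\tau}+|z|^2)$. Its derivatives of orders $1,2,3$ in $(\tau,z)$ at $\tau=0$ are bounded in operator norm. The derivatives of $\Phi$, $\zeta_j$ and $\gamma_j$ of these orders are bounded, as are the values of $\Psi_j,\zeta_j,\gamma_j$. Since $w,W\ge1$, the local form \eqref{eq:local} shows that the derivatives of $V$ of orders $1,2,3$ are bounded in $\|\cdot\|_p$.

If $\theta_j$ is constant near $\bar t$, then $\theta_jq_j$ contributes nothing to \eqref{eq:three}. Otherwise $w(\bar t)=d$. So, in the variable $x=w(\bar t)u$, each of the at most two contributing terms of $U$ has the form $\lambda(t)Q(x)$. Here $\lambda$ has bounded derivatives at $\bar t$, and $Q$ is a quadratic whose value and first two derivatives at $p$ are $O(W(p))$, by \eqref{eq:q}. The third derivative of $Q$ vanishes. Every other term in \eqref{eq:three} involves a differentiation in $t$, which brings a factor at most $1/W(p)$. This proves \eqref{eq:three}.

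Now we bound $\D^3\hat f_p(\xi)$. Write $\R_p(\xi)=p+(0,\xi_y,\xi_u)+\psi(\xi)e_p$, where $\psi(\xi)=W(p)\xi_t\,\varphi(2-\|\xi\|_p^2)$. The derivatives of $\psi$ up to order three are bounded in $\|\cdot\|_p$. With $p'=\R_p(\xi)$ and $h'=\D\R_p(\xi)h$,
\[
\D^3\hat f_p(\xi)[h]^3=\D^3f(p')[h']^3+3\,\D^2f(p')[e_p,h']\,\D^2\psi(\xi)[h]^2+\D f(p')[e_p]\,\D^3\psi(\xi)[h]^3 .
\]
If $\|\xi\|_p\le2$, the norms at $p$ and $p'$ agree within a factor $e^8$ by \eqref{eq:harnack}, and $e_p$ is a bounded multiple of $e_{p'}$. If $\|\xi\|_p>2$, then $\psi=0$ near $\xi$. In that case $h'=(0,h_y,h_u)$, and $p'$ has the same $t$-coordinate as $p$, so $\|h'\|_{p'}\le\|h\|_p$. In both cases, \eqref{eq:three} at $p'$ bounds the expression by $L_0\|h\|_p^3$.
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{lem:info}
Let $d$ exceed a suitable absolute constant. A randomized method that makes $N\le\beta^2Jd^{2-\nu}/8$ evaluations of order $\nu$ of the random function $f$ evaluates it at a point with $y\in Y_J$ with probability at most $1-\beta/2$.
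\end{lemma}
\begin{proof}
Let $n_j$ be the number of evaluations with $t\in I_j$ or $y\in Y_{j-1}\setminus Y_j$. Then $\sum_{j=1}^Jn_j\le2N$, so we may fix $j$ with $\E n_j\le2N/J$. Put $N_0=\beta d^{2-\nu}$. By Markov's inequality, $\mathbb P(n_j>N_0)\le\beta/4$.

Let $f^{(j)}$ be obtained from $f$ by deleting from $V$ all terms of index $i\ge j$. It does not involve $c_j,\dots,c_J$, and it involves $A_j$ only through $\theta_j(t)q_j(u)$. Consider the closed set
\[
\mathcal K=\{y\in Y_j\}\ \cup\ \{t\in I_j,\ |u-u_j^*|\le\rho\}.
\]
The terms $\Lambda_j$ and $\zeta_j\gamma_j\Psi_j$ vanish off $\mathcal K$. A term of index $i>j$ is nonzero only if $s_i>t_i$, and then \eqref{eq:b} gives $y\in Y_{i-1}\subset Y_j$. So $f$ and $f^{(j)}$ have the same values and gradients off $\mathcal K$.

Run the method on $f$ and on $f^{(j)}$ with the same seed. The two runs choose the same points up to and including the first point in $\mathcal K$. Suppose that the run on $f$ reaches $y\in Y_J$ and has $n_j\le N_0$. Then this first point exists, and in the run on $f^{(j)}$ one of the following occurs:
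\begin{enumerate}
\item[(i)] one of the first $\lfloor N_0\rfloor$ points with $t\in I_j$ has $|u-u_j^*|\le\rho$;
\item[(ii)] one of the first $\lfloor N_0\rfloor+1$ points with $y\in Y_{j-1}$ has $y\in Y_j$.
\end{enumerate}

For (i), treat all random data other than $A_j$ as a seed. An evaluation of $f^{(j)}$ with $t\notin I_j$ needs no access to $A_j$. One with $t\in I_j$ can be simulated by the single measurement $u^\top A_ju$ if $\nu=0$, and by the $d$ measurements that give $A_ju$ if $\nu=1$. So the $u$-coordinates of the points in (i) form a list as in Proposition~\ref{prop:quad}, and (i) has probability at most $1-\beta$.

For (ii), condition on the seed, the quadratics and $c_0,\dots,c_{j-1}$. This fixes the run on $f^{(j)}$ and the set $Y_{j-1}$, while $c_j$ is uniform in a ball of radius $2r_j$. A fixed $y$ lies in $Y_j$ with probability at most $2^{-d}$. So (ii) has probability at most $(N_0+1)2^{-d}\le\beta/4$ for large $d$. Adding the three probabilities proves the lemma.
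\end{proof}

\begin{theorem}\label{thm:lower}
For every $b\in(0,1)$ there are constants $c\in(0,1]$, $C$ and $n_0$ such that the following holds. For all $n\ge n_0$ and $a>0$, there are a complete $n$-dimensional manifold $\cM$, a retraction $\R$ satisfying Assumption~\ref{A3}, and a point $p_0$ such that
\[
N_\nu(\cM,\R,p_0)\ge c\,\frac{n^{2-\nu}\Delta}{a\epsilon\log n}\qquad(\nu=0,1)
\]
for all $L,\Delta,\epsilon>0$ with $\epsilon\le cLa^2$ and $\Delta\ge Ca\epsilon\log n$.
\end{theorem}
\begin{proof}
Multiply the norm in \eqref{eq:metric} by $\lambda=a/a_0$, and keep the map $\R$ unchanged. By Lemma~\ref{lem:geom}, Assumption~\ref{A3} holds. Take the cost $\tilde f=(\lambda\epsilon/\kappa)f$. By Lemma~\ref{lem:grad}, all its $\epsilon$-stationary points have $y\in Y_J$. By Lemma~\ref{lem:smooth}, the Hessians of its pullbacks have Lipschitz constant $L_0\epsilon/(\kappa\lambda^2)$, which is at most $L$ if $c\le\kappa/(L_0a_0^2)$. Its gap is at most $CJa\epsilon\log n$ with $C=C_4/(\kappa a_0)$. With $J=\lfloor\Delta/(Ca\epsilon\log n)\rfloor\ge1$, every realization of $\tilde f$ satisfies Assumptions~\ref{A1} and~\ref{A2}.

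Consider a method with $N$ evaluations that succeeds with probability at least $1/2$ on each realization. Repeat it independently $m=\lceil\log_2(4/\beta)\rceil$ times, and evaluate the cost at each output. A point with $y\in Y_J$ is then evaluated with probability at least $1-\beta/4$. Lemma~\ref{lem:info} gives $m(N+1)>\beta^2Jd^{2-\nu}/8$. Since $J\ge\Delta/(2Ca\epsilon\log n)$ and $d\ge n/3$, the result follows for $n_0$ large and $c$ small.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $b\in(0,1)$, and let $n$ and $T/\log n$ exceed suitable constants depending on $b$. Take the supremum over all complete $n$-dimensional manifolds, all starting points, and all retractions that satisfy Assumption~\ref{A3} with $a=\sqrt{\epsilon/L}$. Then
\[
\sup N_\nu(\cM,\R,p_0)=\Theta\Big(\frac{n^{2-\nu}}{\log n}\,\Delta\sqrt L\,\epsilon^{-3/2}\Big)\qquad(\nu=0,1),
\]
with constants depending only on $b$.
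\end{corollary}
\begin{proof}
Here $\Delta/(a\epsilon)=T$, so Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, apply Theorem~\ref{thm:lower} with radius $a/\sqrt c$. Assumption~\ref{A3} for this radius implies it for $a$.
\end{proof}

\begin{remark}\label{rem:second}
Theorem~\ref{thm:lower} and Corollary~\ref{cor:main} remain true if $\R$ must be second-order outside a set of prescribed positive volume, with constants that do not depend on that volume.

To see this, let $\vartheta=b^{-1/4}$. Tile $\mR^n$ by a locally finite family of cubes, on each of which the norm \eqref{eq:metric} varies by a factor at most $\vartheta$. In each cube, use a cutoff supported in its interior to interpolate between the metric and its value at the center. Take the cutoffs equal to $1$ on open subcubes so large that the remainder has total volume as small as required. Keep $\R$ and $f$ unchanged.

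The new norm is within a factor $\vartheta$ of the old one. So the new metric is complete, gradient norms change by at most $\vartheta$, and $L_0$ changes by at most $\vartheta^3$. By \eqref{eq:harnack}, Assumption~\ref{A3} holds with $a_0=\vartheta^{-1}\min\{1,\frac18\log(1/b)\}$. The proof of Theorem~\ref{thm:lower} applies with these constants.

On the subcubes the Christoffel symbols vanish. There $\R$ is second-order and $\hess f(p)=\nabla^2\hat f_p(0)$. Hence the hypotheses of \cite[Theorem~3]{LSYZ} hold, with $L'=L$, along every sequence of iterates that lies in the subcubes.
\end{remark}

\section{Conclusion}

When only the pullback Hessians are Lipschitz and the retraction is controlled at the scale $\sqrt{\epsilon/L}$, the optimal worst-case cost is that of one finite-difference Hessian for every $\Theta(\log n)$ iterations of cubic regularization, once $n$ and $T/\log n$ are large. The cause is that a change of tangent space can multiply the error of a stored Hessian by a constant.

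For the exponential map with a Lipschitz Riemannian Hessian, parallel transport increases this error only additively, and our lower bound does not cover that setting. We leave open whether it holds for retractions that are second-order at every point, and whether the logarithmic saving can be obtained without knowing $L$.

\begin{thebibliography}{99}

\bibitem{AMS} P.-A. Absil, R.~Mahony, and R.~Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.

\bibitem{ABSZ} D.~Adil, B.~Bullins, A.~Sidford, and C.~Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.

\bibitem{ABBC} N.~Agarwal, N.~Boumal, B.~Bullins, and C.~Cartis. Adaptive regularization with cubics on manifolds. \emph{Mathematical Programming}, 188:85--134, 2021.

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{Conference on Learning Theory}, 2020.

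\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem{CGT} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. On the oracle complexity of first-order and derivative-free algorithms for smooth nonconvex minimization. \emph{SIAM Journal on Optimization}, 22:66--86, 2012.

\bibitem{CB19} C.~Criscitiello and N.~Boumal. Efficiently escaping saddle points on manifolds. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{CB22} C.~Criscitiello and N.~Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In \emph{Conference on Learning Theory}, 2022.

\bibitem{DCJ} N.~Doikov, E.~M. Chayti, and M.~Jaggi. Second-order optimization with lazy Hessians. In \emph{International Conference on Machine Learning}, 2023.

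\bibitem{DG} N.~Doikov and G.~N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412, 2023.

\bibitem{Dorn} Y.~Dorn, D.~Dvinskikh, T.~Loginov, O.~Osmanov, A.~Shestakov, N.~Tupitsa, and A.~Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

\bibitem{GGS} G.~N. Grapiglia, M.~L.~N. Gon\c{c}alves, and G.~N. Silva. A cubic regularization of Newton's method with finite difference Hessian approximations. \emph{Numerical Algorithms}, 90:607--630, 2022.

\bibitem{HM} L.~Hamilton and A.~Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{HPWJ} C.~He, Z.~Pan, X.~Wang, and B.~Jiang. Riemannian accelerated zeroth-order algorithm: improved robustness and lower query complexity. arXiv:2405.05713, 2024.

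\bibitem{LSYZ} M.~S. Louzeiro, G.~N. Silva, J.~Yuan, and D.~Zhang. An adaptive cubic regularization quasi-Newton method on Riemannian manifolds. arXiv:2402.12464, 2024.

\bibitem{Mui} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{NP} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Mathematical Programming}, 108:177--205, 2006.

\bibitem{TMG} T.~Taminiau, E.~Massart, and G.~N. Grapiglia. Riemannian optimization with finite-difference gradient approximations. arXiv:2601.08751, 2026.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

\end{thebibliography}
\end{document}
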